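# Minimax Rates for Given-Data Estimation of Optimal Transport Sensitivity Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport sensitivity measures average a Wasserstein distance between the marginal and conditional laws of a model output. They are usually estimated from one input-output sample by partitioning the input range. We determine, up to logarithmic factors, the best worst-case accuracy of any estimator based on $N$ independent input-output pairs. We assume that inputs and outputs are bounded and that the conditional law is $s$-Hölder in the input for the 1-Wasserstein distance, with $0<s\le1$. The result covers every order $p\ge1$ and all fixed dimensions. For the quadratic cost, a group of $k$ inputs and $d$ outputs, the rate is $N^{-1/\Gamma}$ with $\Gamma=k/s+\max\{2,(d-1)/2\}$. The usual estimator on a regular grid attains this exponent if and only if $d\le4$. We construct an estimator that combines nested partitions, does not need to know the regularity, and attains the optimal exponent in every case. The proof rests on a decomposition of Kantorovich potentials which shows that their steep details occupy few cells.

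## 1 Introduction

An analyst working with a multivariate simulator often ranks its inputs by how much learning each of them moves the output distribution. Borgonovo et al. [preprint] quantify this movement with optimal transport (OT). Their measures detect every form of dependence and can be computed from a single Monte Carlo sample: one cuts the input range into cells and solves a transport problem in each. They prove that this given-data estimator is consistent, and it is now available in software [Chiani et al., 2025]. Consistency leaves three questions open. How many model runs does a given accuracy require? How fine should the partition be? Can the same sample be used in a better way?

We answer these questions, up to logarithmic factors, for bounded outputs whose conditional law varies in a Hölder manner in the 1-Wasserstein distance. We obtain the minimax rate for every order $p\ge1$, with and without the $p$-th root. For $p=1$, and for outputs of small dimension, a suitably chosen grid is optimal. For the quadratic cost and five or more outputs, every regular grid loses a power of the sample size. We recover this loss by using all dyadic partitions together. The resulting estimator solves linear programs of polynomial size in fixed dimension, but we do not propose it as a practical algorithm in its present form.

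Section 2 fixes the setting and reviews earlier work. Section 3 states the rates. Section 4 constructs the estimator, and Section 5 gives the test cases behind the lower bounds. Section 6 concludes. The proofs are in Appendix A.

## 2 Related Literature and Theoretical Foundations

### 2.1 OT-based Sensitivity Measures

Let $X\in[0,1]^k$ be the input, or group of inputs, of interest. Let $Y$ take values in the closed unit ball $B$ of $\mathbb R^d$. Write $\nu$ for the law of $Y$, $\mu_x$ for its conditional law given $X=x$, and $W_p$ for the Euclidean $p$-Wasserstein distance. Equations (24) and (23) of Borgonovo et al. [preprint] define
$$
\xi^{W_p^p}=\mathbb E\big[W_p^p(\mu_X,\nu)\big],\qquad \xi^{W_p}=\mathbb E\big[W_p(\mu_X,\nu)\big]. \tag{1}
$$
The data are $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

Divide $[0,1]^k$ into $M=m^k$ equal cubes. Let $N_Q$ count the observations with $X_i\in Q$, let $\hat\rho_Q$ be the empirical law of their outputs, and let $\nu_N$ be the empirical law of all outputs. The *partition estimators* are
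$$
\tilde\xi_m^{W_p^p}=\sum_Q\frac{N_Q}{N}W_p^p(\hat\rho_Q,\nu_N),\qquad
\tilde\xi_m^{W_p}=\sum_Q\frac{N_Q}{N}W_p(\hat\rho_Q,\nu_N). \tag{2}
$$

**Definition 1.** *For $0<s\le1$ and $H>0$, let $\mathcal M$ be the set of laws on $[0,1]^k\times B$ that admit conditional laws with*
$$
W_1(\mu_x,\mu_{x'})\le H\,|x-x'|_\infty^s\qquad\text{for all }x,x'. \tag{3}
$$

The law of $X$ is arbitrary, and $Y$ need not have a density. For example, (3) holds if $Y=g(X,U)$, the remaining inputs $U$ are independent of $X$, and $\mathbb E|g(x,U)-g(x',U)|\le H|x-x'|_\infty^s$.

Throughout, we set
$$
\beta=k/s\ge1,\qquad q=\min\{p,2\}.
$$
Constants $c,C>0$ depend only on $k,d,p,s,H$ and may change from line to line. A *dyadic number* is one of $1,\frac12,\frac14,\dots$.

### 2.2 Rates of Convergence for Transport Costs

The closest earlier result is due to Wiesel [2022], who builds on Backhoff et al. [2022]. For $p=s=1$ and $k=d$, he estimates a normalized version of (1) at rates $N^{-1/3}$, $N^{-1/4}\log N$ and $N^{-1/(2d)}$ for $d=1$, $d=2$ and $d\ge3$, respectively. Ansari and Wiesel [2026] obtain rates for other dependence measures through adapted transport. Nies et al. [2021] study transport between the joint law and the product of its marginals. To our knowledge, the optimal rate for (1) has not been determined.

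For two fixed laws in high dimension, empirical transport costs converge at rate $N^{-q/d}$ [Chizat et al., 2020, Manole and Niles-Weed, 2024]. Nearly matching lower bounds are given by the latter authors and by Niles-Weed and Rigollet [2022]. The upper bounds use the metric entropy of convex functions [Bronshtein, 1976]. Applying them cell by cell gives the rate of (2), which turns out not to be optimal in general.

Several of our tools are classical. Intersecting confidence sets across bandwidths goes back to Lepski's method and to Goldenshluger and Nemirovski [1997]. Our cells are analogues of the regions of Macbeath [1952], which Arya et al. [2017] use in convex approximation. We count them with an anisotropic form of the change of variables of Minty [1962]. The count is a quantitative relative of the structure theory for singular sets of semiconvex functions [Alberti et al., 1992]. The partition of unity follows Hörmander [1983, Section 1.4]. The lower bounds use moment matching, as in Lepski et al. [1999] and Cai and Low [2011].

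## 3 Optimal Rates for OT-based Sensitivity Measures

### 3.1 The Minimax Rate

Define
$$
\Gamma=\max\Big\{\beta+2,\ \ \beta+\frac{d-1}{q},\ \ \frac{\beta+d}{q}\Big\},
\qquad
\Gamma'=\max\big\{p(\beta+2),\ \beta+d\big\}. \tag{4}
$$

**Theorem 2.** *Let $k,d\ge1$, $p\ge1$, $0<s\le1$ and $H>0$. For all $N\ge8$,*
$$
c\,N^{-1/\Gamma}(\log N)^{-3/2}\ \le\ \inf_{\hat\xi}\ \sup_{\mathcal M}\ \mathbb E\big|\hat\xi-\xi^{W_p^p}\big|\ \le\ C\,N^{-1/\Gamma}(\log N)^{3},
$$
*where the infimum is over all estimators based on $(X_i,Y_i)_{i\le N}$. The same bounds hold for $\xi^{W_p}$, with $\Gamma'$ in place of $\Gamma$. The lower bounds remain valid if $X$ is known to be uniform.*

Thus, up to logarithms, accuracy $\delta$ for $\xi^{W_p^p}$ costs $\delta^{-\Gamma}$ runs. Since $\Gamma\ge3$, the parametric rate is never available uniformly over $\mathcal M$. For $p=s=1$ and $k=d$, the exponents are those of Wiesel [2022].

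The three terms of $\Gamma$ have different causes. The first comes from a small transfer of probability between two distant output values. The third comes from fine structure spread over the output space. The second comes from fine structure along a hypersurface where the transport splits, which explains the dimension $d-1$. For $p\ge2$ the third term never exceeds the second, and
$$
\Gamma=\frac ks+\max\Big\{2,\frac{d-1}2\Big\}.
$$

### 3.2 The Partition Estimator

Let
$$
\Gamma_0=\beta+\max\{2,d/q\},\qquad \Gamma_0'=p\beta+\max\{2p,d\}.
$$

**Theorem 3.** *In the setting of Theorem 2, the following hold.*

1. *With $m=\lceil N^{1/(s\Gamma_0)}\rceil$, the worst-case mean absolute error of $\tilde\xi_m^{W_p^p}$ over $\mathcal M$ is at most $CN^{-1/\Gamma_0}(\log N)^3$. With $m=\lceil N^{p/(s\Gamma_0')}\rceil$, that of $\tilde\xi_m^{W_p}$ is at most $CN^{-1/\Gamma_0'}(\log N)^3$.*

2. *For every $m\ge1$, these worst-case errors are at least $cN^{-1/(\beta+d/p)}$ and $cN^{-1/(p\beta+d)}$, respectively.*

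Consider $\xi^{W_p}$ for any $p$, or $\xi^{W_p^p}$ for $p\le2$. Theorems 2 and 3 show that a regular grid attains the minimax exponent **if and only if $p=1$ or $d\le2p$**. In the remaining cases, no choice of grid size removes the loss.

**Example 4.** *Take one input, Lipschitz dependence and the quadratic cost, so that $k=s=1$ and $p=2$. Table 1 reports the rates.*

Table 1: Rates for Example 4, without logarithmic factors.

| Measure | Estimator | $d\le4$ | $d\ge5$ |
|---|---|---|---|
| $\xi^{W_2^2}$ | optimal | $N^{-1/3}$ | $N^{-2/(d+1)}$ |
| $\xi^{W_2^2}$ | best regular grid | $N^{-1/3}$ | $N^{-2/(d+2)}$ |
| $\xi^{W_2}$ | optimal | $N^{-1/6}$ | $N^{-1/(d+1)}$ |
| $\xi^{W_2}$ | best regular grid | $N^{-1/6}$ | $N^{-1/(d+2)}$ |

*For $d\le4$, about $N^{1/3}$ cells suffice for optimality. For $d\ge5$, conditioning on the input costs one additional dimension, whereas a single grid pays for two.*

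## 4 Estimation

### 4.1 An Estimator Based on Nested Partitions

Let $\mathcal A$ be the family of intersections of $2d$ half-spaces of $\mathbb R^d$, each open or closed. For probability measures $\rho,\rho'$, put
$$
\mathsf D(\rho,\rho')=\sup_{A\in\mathcal A}\big|\sqrt{\rho(A)}-\sqrt{\rho'(A)}\big|.
$$
Fix a set $G\subset B$ of at most $CN^d$ points such that every point of $B$ lies within $1/N$ of $G$. Round each $Y_i$ to a nearest point of $G$, and let $\hat\nu$ be the empirical law of the rounded outputs.

Let $n_{\mathcal A}$ be the number of distinct sets $A\cap G$ with $A\in\mathcal A$. By Sauer's lemma, $n_{\mathcal A}\le(|G|+1)^{2d(d+1)}$. Set
$$
J=\lceil\log_2N\rceil,\qquad \ell_N=\log\big(2(J+2)N^2n_{\mathcal A}\big)\le C\log N .
$$
For $0\le j\le J$, consider the dyadic cube of side $2^{-j}$ that contains $X_i$. Let $N_{ij}$ count the observations in this cube, and let $\hat\rho_{ij}$ be the empirical law of their rounded outputs.

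**Definition 5.** *A probability measure $\mu$ on $G$ is $\sigma$-compatible with observation $i$ if, for every $0\le j\le J$, there is a probability measure $\rho_j$ on $G$ with*
$$
\mathsf D(\rho_j,\hat\rho_{ij})\le\sqrt{\ell_N/N_{ij}},\qquad W_1(\mu,\rho_j)\le2^{-j\sigma}\log N. \tag{5}
$$
*Let $\hat\sigma_i$ be the largest $\sigma\in\{0,1/J,\dots,1\}$ for which such a $\mu$ exists, and let $\hat\mu_i$ be the lexicographically first such $\mu$. Set*
$$
\hat\xi^{W_p^p}=\frac1N\sum_{i=1}^NW_p^p(\hat\mu_i,\hat\nu),\qquad
\hat\xi^{W_p}=\frac1N\sum_{i=1}^NW_p(\hat\mu_i,\hat\nu). \tag{6}
$$

The value $\sigma=0$ is always feasible for $N\ge8$. The first constraint in (5) allows for sampling error, and the second for pooling different input values. With transport plans as variables, both are linear, and their number is polynomial in $N$ for fixed $d$. The measures $\hat\mu_i$ do not depend on $s$, $H$ or $p$.

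### 4.2 A Decomposition of Kantorovich Potentials

Let $\mathcal F_q$ be the class of 1-Lipschitz functions $\phi:\mathbb R^d\to\mathbb R$ such that, for each $y$, some vector $v(y)$ satisfies
$$
\phi(y+w)\ge\phi(y)+v(y)\cdot w-|w|^q\qquad\text{for all }w. \tag{7}
$$
Up to a constant factor, this class contains the Kantorovich potentials of the cost $|y-z|^p$ on $B$.

**Proposition 6.** *Let $1\le q\le2$ and let $h_0$ be dyadic. On $B$, every $\phi\in\mathcal F_q$ can be written as*
$$
\phi=\phi(0)+\sum_{h_0\le h\le r\le1}g_{h,r}+R,\qquad |R|\le h_0^q,
$$
*where $h$ and $r$ are dyadic. Each $g_{h,r}$ is $Cr^{q-1}$-Lipschitz and satisfies, for all probability measures $\rho,\rho'$,*
$$
\Big|\int g_{h,r}\,d(\rho-\rho')\Big|\le C\,h^q\Big(\frac{h^{1-d}}r\Big)^{1/2}\mathsf D(\rho,\rho'). \tag{8}
$$

The function $g_{h,r}$ is a sum of at most $Ch^{1-d}/r$ bumps of height $Ch^q$. Steep details, with $r$ large, are sensitive to pooling, but they have few bumps and can be estimated from a small input cell. Shallow details have many bumps, but they tolerate a large input cell. A single partition must serve both kinds at once.

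**Corollary 7.** *Let $\mu,\mu'$ and finitely many pairs $\rho_j,\rho_j'$ be probability measures on $B$. Suppose that $W_1(\mu,\rho_j)+W_1(\mu',\rho_j')\le b_j$ and $\mathsf D(\rho_j,\rho_j')\le\eta_j$. For every dyadic $h_0$ and every probability measure $\pi$ on $B$,*
$$
\big|W_p^p(\mu,\pi)-W_p^p(\mu',\pi)\big|\le Ch_0^q+C\!\!\sum_{h_0\le h\le r\le1}\!\!\min_j\Big\{r^{q-1}b_j+h^q\Big(\frac{h^{1-d}}r\Big)^{1/2}\eta_j\Big\}, \tag{9}
$$
$$
W_p^p(\mu,\mu')\le Ch_0^p+C\sum_{h_0\le h\le1}\min_j\big\{h^{p-1}b_j+h^{p-d/2}\eta_j\big\}. \tag{10}
$$

The minimum inside these sums lets each detail use its own partition.

**Theorem 8.** *The estimators (6) attain the upper bounds of Theorem 2.*

## 5 Analytical Test Cases for the Lower Bounds

Let $X$ be uniform, let $m$ be a multiple of 3, and divide $[0,1]^k$ into cubes of side $1/m$. Call a cube *active* if it lies in $\{x_1\le1/3\}$. On an active cube, let $\psi(x)$ be $m$ times the sup-norm distance from $x$ to the boundary of the cube. Put $\psi=0$ elsewhere.

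Choose a finite set $\mathcal Z\subset[0,1]^d$ and numbers $\theta_{Q,z}\in[-1,1]$. For $x\in Q$, set
$$
t_z(x)=\lambda\,\psi(x)\,\theta_{Q,z}.
$$
Given $X=x$, draw $Z$ uniformly from $\mathcal Z$ and a sign $\zeta\in\{-1,1\}$ with mean $t_Z(x)$. Then put
$$
Y=\begin{cases}Z+a\zeta e_1&\text{with probability }1-\omega(x),\\ Z+e_1&\text{with probability }\omega(x).\end{cases}
$$

Table 2: The three test cases. In Model III, $p>1$ and $\ell=C_0a^{1/q}$, where $C_0$ is a large constant.

| Model | $\mathcal Z$ | $a$ | $\lambda$ | $\omega(x)$ |
|---|---|---|---|---|
| I | $\{0\}$ | $1$ | $m^{-s}$ | $0$ |
| II | $4a\mathbb Z^d\cap[0,1]^d$ | $m^{-s}$ | $1$ | $0$ |
| III | $\ell\mathbb Z^d\cap[0,1]^d\cap\{z_1=0\}$ | $m^{-s}$ | $1$ | $\min\{1,(3x_1-1)_+\}$ |

In each case $a\lambda=m^{-s}$ and $|t_z(x)-t_z(x')|\le\lambda m^s|x-x'|_\infty^s$. Hence the model belongs to $\mathcal M$ after $Y$ is multiplied by a small constant independent of $m$. This only rescales (1), so we omit the constant.

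Write $\bar t_z=\int t_z(x)\,dx$, let $\operatorname{av}_z$ denote the average over $\mathcal Z$, and put $t_-=\max\{-t,0\}$.

**Lemma 9.** *In Models I and II,*
$$
W_p^p(\mu_x,\nu)=2^{p-1}a^p\operatorname{av}_z|t_z(x)-\bar t_z|. \tag{11}
$$
*In Model III, assume $a\le1/2$. Let $\nu_0$ be the output law when $\theta\equiv0$, and put $\Delta=(1+a)^p-(1-a)^p$. For $x$ in an active cube,*
$$
0\le W_p^p(\mu_x,\nu_0)-\tfrac12(1-a)^p-\tfrac12\Delta\operatorname{av}_z\big(t_z(x)\big)_-\le(2a)^p. \tag{12}
$$

In Model III, moving mass between two layers at distance $2a$ changes the cost by an amount of order $a$, rather than $a^p$. The reason is that half of the mass travels far while the other half stays close.

**Proposition 10.** *The lower bounds of Theorem 2 hold with $X$ uniform.*

Theorem 2 follows from Theorem 8 and Proposition 10.

## 6 Conclusions

Under condition (3), the cost of estimating OT-based sensitivity measures from given data is determined, up to logarithms, by the exponents (4). The results support the usual partition design for $p=1$ and for few outputs, and they indicate how many cells to use. For the quadratic cost and at least five outputs, they show that a single regular grid leaves information unused.

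The logarithmic factors remain open, as does a fast implementation of (6). We have not shown that $\Gamma_0$ is the exact exponent of the partition estimator when $p>2$ and $d>4$. Finally, our bounds are worst-case statements about estimators that observe only $(X,Y)$. Stronger regularity, outputs of low intrinsic dimension, knowledge of the remaining inputs or designed experiments may permit faster rates.

## A Proofs

**Proof of Proposition 6.** Fix $\phi\in\mathcal F_q$ and vectors $v(y)$ as in (7).

*Step 1: local norms.* Fix a dyadic $h$ and put $\varepsilon=h^q$. Define the set of approximate slopes
$$
S(y)=\big\{v:\ \phi(y+w)\ge\phi(y)+v\cdot w-\varepsilon-4|w|^q\ \text{ for all }w\big\}.
$$
This set is closed and convex. Testing with unit vectors $w$ shows that $S(y)\subset6B$. Since $h^{q-1}|w|\le h^q+|w|^q$, it contains the ball of radius $h^{q-1}$ centered at $v(y)$. Hence
$$
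\|w\|_y=\varepsilon^{-1}\max_{v,v'\in S(y)}(v-v')\cdot w
$$
is a norm, with
$$
2|w|/h\le\|w\|_y\le\varepsilon^{-1}\operatorname{diam}S(y)\,|w|. \tag{13}
$$
Let $K(y)$ be its unit ball, and put $S_t(y)=v(y)+t(S(y)-v(y))$.

Suppose that $t\ge1$ and
$$
\phi(y+w)\ge\phi(y)+v\cdot w-t\varepsilon-(1+3t)|w|^q\qquad\text{for all }w. \tag{14}
$$
Averaging (14) and (7), with weights $1/t$ and $1-1/t$, shows that $v\in S_t(y)$. In particular, the slope set at scale $h$ contains the one at scale $h/2$ and lies in its dilate by $2^q$. The norms at consecutive scales are therefore equivalent within a factor 4.

Now let $y'=y+u$ and $v\in S(y')$. The definition of $S(y')$, inequality (7) at $y$, and $|w-u|^q\le2|w|^q+2|u|^q$ give
$$
\phi(y+w)\ge\phi(y)+v\cdot w-\big[(v-v(y))\cdot u+\varepsilon+9|u|^q\big]-8|w|^q .
$$
Consequently,
$$
v\in S_t(y),\qquad t=\max\Big\{3,\ 1+\varepsilon^{-1}\big[(v-v(y))\cdot u+9|u|^q\big]\Big\}. \tag{15}
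$$
If $\|u\|_y\le1/4$, then $|u|\le h/8$ by (13), and $(v-v(y))\cdot u\le t\varepsilon/4$ by (15). Thus $t\le\max\{3,17/8+t/4\}$, which forces $t=3$. So $S(y')\subset S_3(y)$, and for all $w$,
$$
\|w\|_{y'}\le3\|w\|_y,\qquad |(v(y')-v(y))\cdot w|\le3\varepsilon\|w\|_y. \tag{16}
$$
Applying (7) at both points gives
$$
-|u|^q\le\phi(y')-\phi(y)-v(y)\cdot u\le(v(y')-v(y))\cdot u+|u|^q\le\varepsilon. \tag{17}
$$
If $\|u\|_y\le1/12$, we may exchange $y$ and $y'$ in (16). The two norms are then equivalent within a factor 3.

*Step 2: cells.* Put $\gamma=1/(240d)$. Choose a maximal family of points $y_i\in B$ such that the sets $y_i+\gamma K(y_i)$ are disjoint. The family is finite by (13). For $y\in B$, the set $y+\gamma K(y)$ meets some $y_i+\gamma K(y_i)$. Comparing the norms through a common point gives $\|y-y_i\|_{y_i}\le10\gamma$.

By John's theorem, there are linear maps $T_i$ with
$$
\tfrac1{12d}K(y_i)\subset T_i[-1,1]^d\subset\tfrac1{12}K(y_i).
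$$
Call $P_i=y_i+T_i[-1,1]^d$ a *cell*. The half-size cells $y_i+T_i[-\frac12,\frac12]^d$ cover $B$.

If two cells of the same or consecutive scales meet, Step 1 shows that the norms at their centers are equivalent within a fixed factor. Comparing the volumes of the disjoint sets $y_j+\gamma K(y_j)$ then shows that each cell meets at most $C$ cells of its own scale or of the next one.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $(-1,1)^d$ and equal to one on $[-\frac12,\frac12]^d$. Put
$$
\tilde\chi_i(y)=\chi\big(T_i^{-1}(y-y_i)\big),\qquad \chi_i=\tilde\chi_i\prod_{j<i}(1-\tilde\chi_j).
$$
Then $\sum_i\chi_i=1$ on $B$, and $\chi_i$ is supported inside $P_i$. By the preceding paragraph, the derivatives of $\chi_i(y_i+T_i\,\cdot)$ up to order $d$ are bounded by $C$.

*Step 3: counting the cells.* Put $C_1=128d^{3/2}$. The *type* of $P_i$ is the largest dyadic $r\in(h,1]$ with $\operatorname{diam}S(y_i)\ge C_1r^{q-1}$. If there is none, the type is $r=h$. A cell of type $r$ satisfies
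$$
\operatorname{diam}S(y_i)\le2C_1r^{q-1}. \tag{18}
$$
We claim that
$$
\#\{\text{cells of scale }h\text{ and type }r\}\le C\,h^{1-d}/r. \tag{19}
$$

If $r>h$, each such cell has a unit vector $n$ with
$$
\varepsilon\|w\|_{y_i}\ge C_1r^{q-1}|n\cdot w|\qquad\text{for all }w. \tag{20}
$$
Some coordinate of $n$ has modulus at least $d^{-1/2}$. After splitting the cells into $d$ groups, we may assume that this is the first coordinate. For $r>h$ and for $r=h$, define
$$
\Lambda=128d\,\operatorname{diag}(r^{q-2},h^{q-2},\dots,h^{q-2}).
$$
For the center $y$ of any cell in the group and every vector $u$,
$$
8|u|^q\le8\varepsilon+u^\top\Lambda u+\frac{\varepsilon}{8d}\|u\|_y. \tag{21}
$$
To check (21), note that the first term on the right suffices if $|u|\le h$, and the second if $|u|\ge r$. Suppose $h<|u|<r$, and write $u=(u_1,u')$.

- If $|u'|\ge|u|/(4\sqrt d)$, then $u^\top\Lambda u\ge8h^{q-2}|u|^2\ge8|u|^q$.
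- Otherwise $|n\cdot u|\ge|u|/(2\sqrt d)$. By (20), the last term is at least $8r^{q-1}|u|\ge8|u|^q$.

Let $V(y)=S(y)-S(y)$. John's theorem gives a point $\bar v(y)$ with $\bar v(y)+\frac1{2d}V(y)\subset S(y)$. Define
$$
S^-(y)=\bar v(y)+\tfrac1{4d}V(y),\qquad E_i=\Lambda y_i+S^-(y_i).
$$
The set $V(y_i)$ contains a ball of radius $h^{q-1}$ and a segment of length $r^{q-1}$. Therefore
$$
\operatorname{vol}(E_i)\ge c\,r^{q-1}h^{(q-1)(d-1)}. \tag{22}
$$
All the sets $E_i$ of the group lie in one box of volume at most
$$
C\,r^{q-2}h^{(q-2)(d-1)}. \tag{23}
$$
It remains to show that they have bounded overlap.

Suppose that $\Lambda y+v=\Lambda y'+v'$, where $y,y'$ are centers in the group, $v\in S^-(y)$ and $v'\in S^-(y')$. Put $u=y'-y$. Since $v+\frac1{4d}V(y)\subset S(y)$,
$$
\phi(y')\ge\phi(y)+v\cdot u+\frac\varepsilon{4d}\|u\|_y-\varepsilon-4|u|^q .
$$
Add the inequality $\phi(y)\ge\phi(y')-v'\cdot u-\varepsilon-4|u|^q$ and use $(v'-v)\cdot u=-u^\top\Lambda u$. We obtain
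$$
\frac\varepsilon{4d}\|u\|_y+u^\top\Lambda u\le2\varepsilon+8|u|^q .
$$
By (21), $\|u\|_y\le80d$. By symmetry, $\|u\|_{y'}\le80d$, and (13) gives $|u|\le40dh$. For every $\tilde v\in S(y')$,
$$
(\tilde v-v(y))\cdot u=(\tilde v-v')\cdot u+(v'-v)\cdot u+(v-v(y))\cdot u\le160d\,\varepsilon .
$$
So (15) gives $S(y')\subset S_C(y)$, and the same holds with $y$ and $y'$ exchanged. The two norms are thus equivalent within a constant factor.

For fixed $y$, the disjoint sets $y'+\gamma K(y')$ therefore lie in $y+CK(y)$ and have volume at least $c\operatorname{vol}K(y)$. There are at most $C$ of them. This proves bounded overlap, and dividing (23) by (22) gives (19).

*Step 4: the decomposition.* At scale $h$, let
$$
L_i(y)=\phi(y_i)+v(y_i)\cdot(y-y_i),\qquad \Phi_h=\sum_i\chi_iL_i .
$$
By (17), $|\phi-\Phi_h|\le h^q$ on $B$. Let $i'$ index the cells of scale $h/2$. On $B$,
$$
\Phi_{h/2}-\Phi_h=\sum_ig_i,\qquad g_i=\chi_i\sum_{i'}\chi_{i'}(L_{i'}-L_i).
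$$
When $h=1$, add $\chi_i(L_i-\phi(0))$ to $g_i$. Let $g_{h,r}$ be the sum of the $g_i$ over the cells of scale $h$ and type $r$. Telescoping gives the stated decomposition, with $R=\phi-\Phi_{h_0/2}$.

Suppose that $z\in P_i\cap P_{i'}$. Then $|L_{i'}(z)-L_i(z)|\le2\varepsilon$ by (17). Comparing both slopes with $v(z)$ through (16) gives
$$
|(v(y_{i'})-v(y_i))\cdot w|\le C\varepsilon\|w\|_{y_i}.
$$
Together with Step 2, this shows that $G_i=g_i(y_i+T_i\,\cdot)$ is supported in $(-1,1)^d$ and has derivatives up to order $d$ bounded by $C\varepsilon$. The additional term at $h=1$ obeys the same bound. By (13), (18) and the bounded overlap of the cells, $g_{h,r}$ is $Cr^{q-1}$-Lipschitz.

Finally,
$$
G_i(u)=\int_{[-1,1]^d}\partial_1\cdots\partial_dG_i(t)\prod_{l=1}^d\mathbf 1\{t_l\le u_l\le1\}\,dt .
$$
Thus $g_i$ is a mixture, with total absolute weight at most $C\varepsilon$, of indicators of parallelotopes contained in $P_i$. These sets belong to $\mathcal A$, so
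$$
\Big|\int g_i\,d(\rho-\rho')\Big|\le C\varepsilon\,\mathsf D(\rho,\rho')\big(\sqrt{\rho(P_i)}+\sqrt{\rho'(P_i)}\big).
$$
Sum over the cells of type $r$. Cauchy–Schwarz, bounded overlap and (19) give (8). ∎

**Proof of Corollary 7.** For $p>1$, let $\varrho$ be $|\cdot|^p$ times a smooth compactly supported cutoff that equals one on $2B$. Its gradient is bounded and $(q-1)$-Hölder. For $p=1$, put $\varrho=|\cdot|$.

By Kantorovich duality [Villani, 2009, Theorem 5.10], $W_p^p(\mu,\pi)$ is the supremum of $\int f\,d\mu+\int g\,d\pi$ over continuous $g$ on $B$, where
$$
f(y)=\min_{z\in B}\{\varrho(y-z)-g(z)\}.
$$
For a suitable constant $C$, the function $-f/C$ belongs to $\mathcal F_q$. Indeed, (7) follows by expanding $\varrho$ at a minimizer $z$ if $p>1$, and it holds with $v(y)=0$ if $p=1$. The left side of (9) is therefore at most $C\sup_{\phi\in\mathcal F_q}|\int\phi\,d(\mu-\mu')|$.

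Apply Proposition 6. For each $g_{h,r}$ and any $j$, write
$$
\mu-\mu'=(\mu-\rho_j)+(\rho_j-\rho_j')+(\rho_j'-\mu').
$$
The Lipschitz bound handles the outer terms and (8) handles the middle one. This proves (9).

For (10), shift the nested dyadic partitions of $\mathbb R^d$ by a uniform vector in $[0,1]^d$. Let $T_h(\mu,\mu')=\sum_P|\mu(P)-\mu'(P)|$, where the sum runs over the shifted cubes of side $h$. For every shift, the dyadic transport bound of Weed and Bach [2019, Proposition 1] gives
$$
W_p^p(\mu,\mu')\le Ch_0^p+C\sum_{h_0\le h\le1}h^p\,T_h(\mu,\mu').
$$
Two points $y,y'$ fall in different cubes with probability at most $\sqrt d\,|y-y'|/h$. Hence the mean of $T_h(\mu,\rho_j)+T_h(\mu',\rho_j')$ over the shift is at most $Cb_j/h$. At most $Ch^{-d}$ cubes meet $B$, so Cauchy–Schwarz gives $T_h(\rho_j,\rho_j')\le Ch^{-d/2}\eta_j$. Averaging over the shift proves (10). ∎

**Proof of Theorem 8.** By adjusting $C$, we may assume that $\log N\ge H+4$. Let $\bar\mu_x$ and $\bar\nu$ be the laws of the rounded output. They lie within $1/N$ of $\mu_x$ and $\nu$ in every $W_p$.

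Let $\rho_{ij}$ be the average of $\bar\mu_{X_l}$ over the observations that define $\hat\rho_{ij}$. By (3),
$$
W_1(\bar\mu_{X_i},\rho_{ij})\le H2^{-js}+2/N\le2^{-js}\log N. \tag{24}
$$

Let $\hat u$ be the mean of $n$ independent indicators, and let $u=\mathbb E\hat u$. Theorem 1 of Hoeffding [1963] bounds each tail of $\hat u$ by $e^{-n\,\mathrm{kl}}$, where $\mathrm{kl}$ is the binary relative entropy. Since $\mathrm{kl}(u',u)\ge(\sqrt{u'}-\sqrt u)^2$,
$$
\mathbb P\big(|\sqrt{\hat u}-\sqrt u|>t\big)\le2e^{-nt^2}.
$$
Apply this to $\hat\rho_{ij}$ conditionally on the inputs, and to $\hat\nu$ unconditionally. By a union bound, with probability at least $1-1/N$,
$$
\mathsf D(\hat\rho_{ij},\rho_{ij})\le\sqrt{\ell_N/N_{ij}}\ \ \text{for all }i,j,\qquad \mathsf D(\hat\nu,\bar\nu)\le\sqrt{\ell_N/N}. \tag{25}
$$

On this event, (24) shows that $\bar\mu_{X_i}$ is $\sigma$-compatible for every $\sigma\le s$. Hence $\hat\sigma_i\ge s-1/J$. Corollary 7 then applies to $\hat\mu_i$ and $\bar\mu_{X_i}$ with
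$$
b_j=3\cdot2^{-js}\log N,\qquad \eta_{ij}=2\sqrt{\ell_N/N_{ij}} .
$$
There are $2^{jk}$ cubes at level $j$, so Cauchy–Schwarz gives $N^{-1}\sum_iN_{ij}^{-1/2}\le(2^{jk}/N)^{1/2}$.

Given $b\in[N^{-s},1]$, take the smallest $j\ge0$ with $2^{-js}\le b$. Then $j\le J$ and
$$
b_j\le3b\log N,\qquad \frac1N\sum_i\eta_{ij}\le C\Big(\frac{\log N}{Nb^\beta}\Big)^{1/2}. \tag{26}
$$

*The measure $\xi^{W_p^p}$.* Put $\delta=N^{-1/\Gamma}$, and let $h_0$ be the smallest dyadic number with $h_0^q\ge\delta$. For the pair $(h,r)$ in (9), choose $b=\delta r^{1-q}$. This value lies in $[N^{-s},1]$. By (26), the corresponding term, averaged over $i$, is at most
$$
C\delta\log N+C\delta\sqrt{\log N}\,\Big(\frac{h^{2q+1-d}\,r^{\beta(q-1)-1}\,\delta^{-\beta-2}}{N}\Big)^{1/2}.
$$
The logarithm of the numerator is affine in $(\log h,\log r)$. On the region $\delta^{1/q}\le h\le r\le1$, it is therefore largest at one of the three vertices
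$$
(h,r)=(1,1),\qquad(\delta^{1/q},1),\qquad(\delta^{1/q},\delta^{1/q}).
$$
The values of the numerator at these points are
$$
\delta^{-(\beta+2)},\qquad\delta^{-(\beta+(d-1)/q)},\qquad\delta^{-(\beta+d)/q}.
$$
Each is at most $\delta^{-\Gamma}=N$. Since there are $O(\log^2N)$ pairs $(h,r)$,
$$
\frac1N\sum_i\big|W_p^p(\hat\mu_i,\hat\nu)-W_p^p(\bar\mu_{X_i},\hat\nu)\big|\le C\delta\log^3N .
$$
To replace $\hat\nu$ by $\bar\nu$, use (9) with the single pair $(\hat\nu,\bar\nu)$, for which $b_j=0$ and $\eta_j=\sqrt{\ell_N/N}$. These values satisfy (26) for every $b\le1$, so the same bound applies. Removing the rounding costs at most $C/N$.

The mean of the independent bounded variables $W_p^p(\mu_{X_i},\nu)$ has expected error at most $CN^{-1/2}$. The failure of (25) contributes at most $C/N$. This proves the first claim.

*The measure $\xi^{W_p}$.* Now put $\delta=N^{-p/\Gamma'}$, and let $h_0$ be the smallest dyadic number with $h_0^p\ge\delta$. In (10), choose $b=\delta h^{1-p}\in[N^{-s},1]$. The term at scale $h$, averaged over $i$, is at most
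$$
C\delta\log N+C\delta\sqrt{\log N}\,\Big(\frac{h^{2p-d+\beta(p-1)}\,\delta^{-\beta-2}}{N}\Big)^{1/2}.
$$
At $h=1$ and $h=\delta^{1/p}$, the numerator equals $\delta^{-(\beta+2)}$ and $\delta^{-(\beta+d)/p}$. Both are at most $N$. Treating the marginal as before, we get
$$
\frac1N\sum_iW_p^p(\hat\mu_i,\bar\mu_{X_i})+W_p^p(\hat\nu,\bar\nu)\le C\delta\log^2N .
$$
Jensen's inequality and the triangle inequality for $W_p$ bound the resulting error by $CN^{-1/\Gamma'}\log^2N$. Rounding, averaging over the inputs and the failure of (25) are handled as above. ∎

**Proof of Lemma 9.** In Models I and II, every coupling moves mass at least $\frac12\operatorname{av}_z|t_z(x)-\bar t_z|$. Distinct support points are at least $2a$ apart. Transport within the pairs $z\pm ae_1$ attains the resulting lower bound, which proves (11).

In Model III, call $\{z-ae_1,\ z+ae_1,\ z+e_1\}$ the *column* of $z$. Call its points lower, upper and far, and measure mass in units of $1/|\mathcal Z|$. Write $t=t_z(x)$. Since $\int\omega=1/2$, the masses of the three points are
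$$
\Big(\frac{1-t}2,\frac{1+t}2,0\Big)\ \text{ under }\mu_x,\qquad \Big(\frac14,\frac14,\frac12\Big)\ \text{ under }\nu_0 .
$$

For the upper bound, supply each far point from the upper point of its column as far as possible. Take the missing mass $t_-/2$ from the lower point. All remaining mass moves by at most $2a$.

For the lower bound, each unit sent to a far point costs at least $(1-a)^p$. This gives the baseline $\frac12(1-a)^p$. We show that mass $t_-/2$ per column incurs an additional cost of at least $\Delta$ per unit. Note that $\Delta\le Ca$.

- Let $p\le2$. At least $t_-/2$ of the mass at the lower point cannot go to the lower or upper point of its own column. It goes either to a far point, at additional cost at least $\Delta$, or to a lower or upper point of another column, at cost at least $\ell^p=C_0^pa$.
- Let $p>2$. At least $t_-/2$ of the demand at the far point cannot come from the upper point of its own column. It comes either from a lower point, at additional cost at least $\Delta$, or from another column, at additional cost at least $((1-a)^2+\ell^2)^{p/2}-(1-a)^p\ge cC_0^2a$.

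For large $C_0$, all these costs are at least $\Delta$. This proves (12). ∎

**Proof of Proposition 10.** The minimax risk is nonincreasing in $N$, so it suffices to treat large $N$.

*Step 1: two priors.* Let $L=2\lceil\log N\rceil$, and let $I$ be binomial with parameters $L$ and $1/2$. For $\iota\in\{0,1\}$, let $\pi_\iota$ be the law of $\theta=(2I-L)/L$ given that $I\equiv\iota\pmod2$. Both laws are symmetric. Their moments of order less than $L$ agree, because an $L$-th finite difference annihilates polynomials of lower degree.

For $0<\alpha\le1$, we have $|x|^\alpha=c_\alpha\int_0^\infty(1-\cos ux)\,u^{-1-\alpha}\,du$ with $c_\alpha>0$. Also,
$$
2^{-L}\sum_{j=0}^L(-1)^j\binom Lj\cos\big(u(j-L/2)\big)=(-1)^{L/2}\sin^L(u/2).
$$
Combining these identities and restricting the integral to $|u-\pi|\le L^{-1/2}$ gives, for $\alpha\in\{1,1/p\}$,
$$
\Big|\mathbb E_{\pi_0}|\theta|^\alpha-\mathbb E_{\pi_1}|\theta|^\alpha\Big|
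=2c_\alpha\Big(\frac2L\Big)^\alpha\int_0^\infty\frac{\sin^L(u/2)}{u^{1+\alpha}}\,du\ \ge\ cL^{-3/2}. \tag{27}
$$
Under prior $\iota$, draw all the $\theta_{Q,z}$ independently from $\pi_\iota$.

*Step 2: the priors are indistinguishable.* Let $K=m^k|\mathcal Z|$ be the number of blocks $(Q,z)$. Choose the smallest multiple $m$ of 3 with $N\lambda^2\le K$. Then $K\le CN$, and
$$
\lambda\asymp N^{-\frac1{\beta+2}}\ \text{ in Model I},\qquad
a\asymp N^{-\frac1{\beta+d}}\ \text{ in Model II},\qquad
a\asymp N^{-\frac1{\beta+(d-1)/q}}\ \text{ in Model III}. \tag{28}
$$

Reveal all the variables $(X_i,Z_i,\zeta_i)$. This can only increase the total variation distance between the two mixtures. The law of the pairs $(X_i,Z_i)$ does not depend on $\theta$. Given these pairs, signs in different blocks are independent.

In a block with $n$ observations, the density of the signs with respect to the uniform law on $\{-1,1\}^n$ is
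$$
\mathbb E_{\pi_\iota}\prod_i\big(1+\lambda\psi(X_i)\theta\zeta_i\big).
$$
Expand the product in the orthonormal functions $\prod_{i\in T}\zeta_i$. The coefficients with $|T|<L$ are the same under both priors, and the others differ by at most $2\lambda^{|T|}$. The total variation distance in this block is therefore at most
$$
\Big(\sum_{l\ge L}\binom nl\lambda^{2l}\Big)^{1/2}.
$$
The count $n$ is binomial with parameters $N$ and $1/K$, so $\mathbb E\binom nl\le(N/K)^l/l!$. Summing over the blocks and using Jensen's inequality, the distance $\tau$ between the two mixtures satisfies
$$
\tau\le K\Big(\sum_{l\ge L}\frac1{l!}\Big)^{1/2}\le CN\sqrt{2/L!}\longrightarrow0. \tag{29}
$$

*Step 3: the sensitivity measures are separated.* Write $\xi=\int\big(W_p^p(\mu_x,\nu)\big)^\alpha dx$. Here $\alpha=1$ gives $\xi^{W_p^p}$ and $\alpha=1/p$ gives $\xi^{W_p}$. Under either prior, $\bar t_z$ is a sum of independent centered terms, and
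$$
\mathbb E|\bar t_z|\le\lambda m^{-k/2}. \tag{30}
$$
Put $\kappa=2^{(p-1)\alpha}\int\psi^\alpha$, which is positive and independent of $m$. In each model we give a scale $\delta$ and constants $\xi_0,\xi_1$ such that, under prior $\iota$,
$$
\mathbb E|\xi-\xi_\iota|\le C\delta N^{-c}. \tag{31}
$$

In Model I, take $\delta=\lambda^\alpha$ and $\xi_\iota=\kappa\delta\,\mathbb E_{\pi_\iota}|\theta|^\alpha$. Bound (31) follows from (11), (30), the inequality $\big||x|^\alpha-|y|^\alpha\big|\le|x-y|^\alpha$, and the variance bound for an average over $m^k/3$ independent cubes.

In Model II, take $\delta=a^{p\alpha}$ and $\xi_\iota=\kappa\delta\,(\mathbb E_{\pi_\iota}|\theta|)^\alpha$. The same argument applies, using
$$
\mathbb E\big|\operatorname{av}_z|\theta_{Q,z}|-\mathbb E_{\pi_\iota}|\theta|\big|\le|\mathcal Z|^{-1/2}.
$$

In Model III, take $\alpha=1$ and $\delta=a$. The cost is Lipschitz on the support, and $W_1(\nu,\nu_0)\le a\operatorname{av}_z|\bar t_z|$. By (30), replacing $\nu$ with $\nu_0$ changes $\xi$ by at most $Cam^{-k/2}$ in mean. After this replacement, the inactive cubes contribute a constant independent of $\theta$. Symmetry gives $\mathbb E_{\pi_\iota}\theta_-=\frac12\mathbb E_{\pi_\iota}|\theta|$. Since $p>1$, (12) and the variance bound for the average over blocks yield (31) with
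$$
\xi_\iota=\text{constant}+\tfrac14\Delta\Big(\int\psi\Big)\mathbb E_{\pi_\iota}|\theta| ,
$$
where $\Delta\asymp a$ and the constant does not depend on $\iota$.

In all three models, (27) gives $|\xi_0-\xi_1|\ge c\delta L^{-3/2}$. For Model II, we also use $|x^\alpha-y^\alpha|\ge\alpha|x-y|$ on $[0,1]$. By (29) and (31), the two Bayes risks of any estimator have sum at least
$$
(1-\tau)|\xi_0-\xi_1|-C\delta N^{-c}\ge c\,\delta(\log N)^{-3/2}.
$$

*Step 4: the exponents.* By (28), for $\xi^{W_p}$, Models I and II give the exponents $p(\beta+2)$ and $\beta+d$. Their maximum is $\Gamma'$.

For $\xi^{W_p^p}$, the three models give $\beta+2$, $(\beta+d)/p$ and, if $p>1$, $\beta+(d-1)/q$. If $p=1$, the missing term $\beta+d-1$ is smaller than $\beta+d$. If $p>2$, the missing term $(\beta+d)/2$ is at most $\beta+(d-1)/2$, because $\beta\ge1$. In every case the maximum is $\Gamma$. ∎

**Proof of Theorem 3.** *Item 1.* Rounding the outputs changes (2) by at most $C/N$. The argument for (25) applies to the nonempty cells of the single grid. We may therefore use Corollary 7 with one pair per observation, with $b\le Hm^{-s}+2/N$ and with average $\eta$ at most $C\sqrt{M\log N/N}$.

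For $\xi^{W_p^p}$, let $\delta=N^{-1/\Gamma_0}$ and take $h_0^q\asymp\delta$. Since $r\ge h$, every term in (9), averaged over the observations, is at most
$$
C\delta+C\max\{1,\delta^{1-d/(2q)}\}\Big(\frac{\delta^{-\beta}\log N}{N}\Big)^{1/2}\le C\delta\sqrt{\log N}.
$$
For $\xi^{W_p}$, use (10) with $\delta=N^{-p/\Gamma_0'}$ and $h_0^p\asymp\delta$. The same display holds with $p$ in place of $q$. In both cases, conclude as in the proof of Theorem 8.

*Item 2.* Let $X$ be uniform, and let $\alpha\in\{1,1/p\}$ be as above.

First let $Y=c_0\zeta e_1$, where $c_0$ is a small constant and the sign $\zeta$ has conditional mean $m^{-s}\sin(2\pi mx_1)$. This model belongs to $\mathcal M$, and its sensitivity measure is at least $cm^{-s\alpha}$. The conditional mean integrates to zero on every grid cell. The estimator therefore has the same law as when $\zeta$ is a fair sign independent of $X$, in which case the measure is zero. Hence the worst-case error is at least $cM^{-\alpha/\beta}$. This settles the case $M\le3$.

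Now let $M\ge4$, and let $Y$ be uniform on $B$ and independent of $X$. The sensitivity measure is zero. An independent uniform point lies at distance at least $(2n)^{-1/d}$ from $n$ given points with probability at least $1/2$. Apply this to the outputs observed outside a nonempty cell $Q$. Conditionally on the inputs,
$$
\mathbb E\,W_1(\hat\rho_Q,\nu_N)\ge c\,(1-N_Q/N)\,N_Q^{-1/d}.
$$
Weighting cells by $N_Q/N$ amounts, in expectation, to selecting the cell of $X_1$. By Markov's inequality, that cell has $N_Q\le1+2(N-1)/M\le(N+1)/2$ with probability at least $1/2$. Thus
$$
\mathbb E\sum_Q\frac{N_Q}NW_1(\hat\rho_Q,\nu_N)\ge c\min\{1,(M/N)^{1/d}\}.
$$
Since $W_p\ge W_1$, Jensen's inequality shows that the error is at least $c\min\{1,(M/N)^{p\alpha/d}\}$.

For every $M$, the larger of the two lower bounds is at least $cN^{-\alpha/(\beta+d/p)}$. Taking $\alpha=1$ and $\alpha=1/p$ gives the two claims. ∎
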